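# Approximation algorithms for the weakness and toughness of a graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein, Krishnan, Raghavachari and Ravi analyze their algorithms for low-degree networks using three lower bounds: the $f$-weakness of a graph, a deficiency ratio, and a ratio of witnesses to blocking vertices in a digraph. We ask how accurately these bounds can themselves be computed. We give polynomial-time algorithms that find vertex sets attaining them to within additive errors of 1, 2 and 1, respectively. The first algorithm takes almost-linear time plus $O(n)$ evaluations of $f$. Assuming the Unique Games Conjecture and P ≠ NP, none of the three constants can be lowered.

For Chvátal's toughness we find a threshold at 1. Toughness less than 1 can be approximated within a factor of 2. Under the same assumptions this factor is optimal, and no constant factor is possible for graphs of toughness at most $1+\epsilon$, for any fixed $\epsilon>0$. Our analysis also shows that every 2-tough graph on at least three vertices is fractionally Hamiltonian, as conjectured by Scheinerman and Ullman.

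## 1 Introduction

A few vertices whose loss breaks a network into many pieces form a weak spot. Such a set tells an operator which sites to protect. It also shows that every subnetwork reconnecting the pieces has a vertex of high degree. Klein, Krishnan, Raghavachari and Ravi [20] use weak spots in this second role, as certificates for minimum-degree problems. Later work has greatly improved the algorithms for the degrees. In this paper we ask how nearly one can find the *best certificate*.

Each of the following quantities is optimized over nonempty vertex sets $X$.

- The *$f$-weakness* of a connected graph: the largest ratio of the number of active components of $G-X$ to $|X|$, where a 0–1 function $f$ specifies the active sets.
- Chvátal's *toughness* $\tau$: the smallest ratio of $|X|$ to the number of components of $G-X$, over sets that disconnect the graph.
- The *deficiency ratio* of a two-edge-connected graph, which counts leaf and isolated 2-components of $G-X$.
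- The *witness ratio* of a rooted digraph, which counts disjoint sets that can be left only through $X$.

Our results are summarized below. The last column assumes the Unique Games Conjecture (UGC) and holds for every fixed $\epsilon>0$. A proof of the conjecture has been announced [22], but we keep the hypothesis explicit.

| Quantity | Achieved in polynomial time | NP-hard under UGC |
|---|---|---|
| $f$-weakness | additive error 1 | additive error $1-\epsilon$ |
| deficiency ratio | additive error 2 | additive error $2-\epsilon$ |
| witness ratio | additive error 1 | additive error $1-\epsilon$ |
| toughness, given $\tau<1$ | factor 2 | factor $2-\epsilon$ |
| toughness, given $\tau\le1+\epsilon$ | — | every constant factor |

We also prove that, for proper $f$, the value of the linear program in [20] exceeds the $f$-weakness by at most 1. This constant is sharp, with no complexity assumption.

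Section 2 discusses earlier work. Section 3 treats the $f$-weakness, Section 4 toughness, and Section 5 the other two ratios. The hardness results are proved in Section 6.

## 2 Previous Work

**Approximating weakness:** Agrawal, Klein and Ravi [1] related the Steiner version of toughness to minimum degree within a logarithmic factor. For spanning and Steiner trees, the witness set of Fürer and Raghavachari [10] attains the weakness to within an additive 3; their argument is related to a theorem of Win [26]. For a general proper function with weakness $w$, Theorem 3.11 of [20] finds a set of ratio $(1-\epsilon)w-O(\log_{1+\epsilon}n)$ in quasipolynomial time. We know of no later improvement to that theorem. Subsequent additive approximations [2, 21] and faster algorithms [5] are aimed at the degrees.

**The complexity of toughness:** Toughness was introduced by Chvátal [7]; see the survey [3]. Bauer, Hakimi and Schmeichel [4] proved that computing it is NP-hard, and Katona and Varga [17] studied the exact-value problem. Our reduction adapts the construction of [4] and starts from the gap theorem of Khot and Regev [18].

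**Toughness and linear programs:** Hasanvand [13] proved the Jackson–Wormald conjecture on closed walks in tough graphs. For spanning trees with integer weakness, our min-max relation follows from his theorem. Scheinerman and Ullman [23, Section 2.3] conjectured that 2-tough graphs are fractionally Hamiltonian. A preprint of Wang [24], which we cite from memory, obtains a larger constant by passing to a chordal supergraph. The balls of Section 3.4 define such a supergraph.

**Techniques:** Lower bounds drawn from a depth-first search tree appear in the work of Khuller and Vishkin [19]. Our picture of the dual program is a tree version of the moats and control zones of Jünger and Pulleyblank [15]. The counting in Section 5 is modeled on Lemmas 4.11 and 4.13 of [20].

## 3 The $f$-weakness Problem

### 3.1 Formulation

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. A function $f:2^V\to\{0,1\}$ is given by an oracle, and a set $U$ is *active* if $f(U)=1$. Following Goemans and Williamson [11], we call $f$ *proper* if $\emptyset$ is inactive and the inactive sets are closed under complements and disjoint unions. The *spanning function* makes every set active except $\emptyset$ and $V$.

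Write $c(G-X)$ for the number of components of $G-X$, and $c_f(G-X)$ for the number of active ones. The $f$-weakness is
$$w=\max_{\emptyset\ne X\subseteq V}\frac{c_f(G-X)}{|X|}.$$
Its reciprocal is the *$f$-toughness* of [20].

### 3.2 Preliminaries: depth-first search and antichains

Fix a depth-first search tree $T$ of $G$ with root $r$. Every edge of $G$ joins a vertex to one of its ancestors. Let $T_u$ be the set of descendants of $u$, including $u$. Call $u\ne r$ *marked* if $T_u$ is active.

An *antichain* is a nonempty set $A$ of marked vertices, none an ancestor of another. Let $N(A)$ be the set of vertices outside $\bigcup_{u\in A}T_u$ that have a neighbor in that union. Define
$$w_T=\max_A |A|/|N(A)|,$$
with $w_T=0$ if no vertex is marked.

**Lemma 3.1** *If $A$ is an antichain, the sets $T_u$ for $u\in A$ are active components of $G-N(A)$.*

**Proof:** Each $T_u$ is connected, and its outside neighbors are proper ancestors of $u$. No such ancestor lies in $T_{u'}$ for $u'\in A$, since $u'$ would then be a proper ancestor of $u$. So all of these neighbors lie in $N(A)$. □

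### 3.3 The algorithm and its analysis

The algorithm finds an antichain $A$ attaining $w_T$ and returns $N(A)$. We first show how to do this, and then bound the loss from considering only antichains.

#### 3.3.1 A flow test

For $\lambda\ge0$, build a network with two nodes $v,v'$ for each vertex $v$, and the following arcs.

- An arc from each $u\ne r$ to its parent, with infinite capacity. Its lower bound is 1 if $u$ is marked.
- An arc $(v,v')$ of capacity $\lambda$ for each $v$.
- An arc $(v',z)$ of infinite capacity for each edge $vz$ of $G$ in which $v$ is a proper ancestor of $z$.

All other lower bounds are zero. By Hoffman's theorem [14], a feasible circulation exists if and only if, for every node set $Z$, the total lower bound entering $Z$ is at most the total capacity leaving $Z$. One maximum flow computation finds a circulation or a violating set.

**Lemma 3.2** *If a feasible circulation exists, then $w_T\le\lambda$. Otherwise a violating set yields an antichain $A$ with $|A|>\lambda|N(A)|$.*

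**Proof:** Suppose there is a circulation, and let $A$ be an antichain. For $u\in A$, at least one unit of flow leaves the set $\{z,z':z\in T_u\}$, so at least one unit enters it. Every entering arc starts at a node $v'$ with $v\in N(A)$. These sets are disjoint, and each $v'$ carries at most $\lambda$ units. Hence $|A|\le\lambda|N(A)|$.

Now let $Z$ be a violating set. No infinite arc leaves $Z$, so $Z\cap V$ is closed under taking parents. Let $A$ consist of the marked vertices outside $Z$ whose parents are in $Z$. The total lower bound entering $Z$ is $|A|$. Thus $A$ is nonempty, and it is an antichain because all proper ancestors of its members lie in $Z$.

Let $v\in N(A)$. Then $v$ is a proper ancestor of some $u\in A$ and has a neighbor $z\in T_u$. We have $v\in Z$ and $z\notin Z$. Since $(v',z)$ is infinite, $v'\notin Z$, so $(v,v')$ leaves $Z$. The capacity leaving $Z$ is therefore at least $\lambda|N(A)|$, and it is less than $|A|$. □

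#### 3.3.2 The algorithm and its running time

Compute $T$, and find the marked vertices with $n-1$ evaluations of $f$. If there are none, return any single vertex. Otherwise the network is infeasible for $\lambda=0$ and feasible for $\lambda=n$. By binary search, find the largest multiple $\lambda$ of $1/n^2$ for which it is infeasible. Return $N(A)$ for the antichain given by Lemma 3.2.

Both $|A|/|N(A)|$ and $w_T$ lie in $(\lambda,\lambda+1/n^2]$. They are fractions with denominators at most $n$, so they are equal.

We use $O(\log n)$ maximum flows on $O(m)$ arcs. After scaling, the finite bounds are polynomially bounded integers. Each flow therefore takes deterministic time $m^{1+o(1)}$ [6].

#### 3.3.3 Performance guarantee

**Lemma 3.3** *Every depth-first search tree $T$ satisfies $w_T\ge w-1$.*

**Proof:** We may assume $w>1$. Let $X$ attain $w$. Discard each component of $G-X$ that contains the parent of a vertex of $X$. At most $|X|$ components are discarded.

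A remaining component $C$ contains all children of its vertices, so it is a union of sets $T_u$ whose roots are pairwise unrelated. No edge joins two such sets. Hence $C=T_u$ for a single $u$, and $u\ne r$ because $X\neq\emptyset$.

The roots of the remaining active components form an antichain $A$ with $N(A)\subseteq X$ and $|A|\ge(w-1)|X|$. □

**Theorem 3.4** *For a connected graph and any 0–1 function $f$, a set of ratio at least $w-1$ can be found in deterministic time $m^{1+o(1)}$ plus $O(n)$ evaluations of $f$. If $f$ is proper and not identically zero, the $f$-toughness can be approximated within a factor of 2 in the same time.*

**Proof:** The first statement follows from Lemmas 3.1–3.3. For the second, closure under disjoint unions gives an active singleton $\{v\}$. Its complement is active, so some component of $G-v$ is active. The better of $\{v\}$ and the algorithm's output has ratio at least $\max\{1,w-1\}\ge w/2$. □

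### 3.4 An approximate min-max relation

From now on, $f$ is proper and not identically zero. Let $\Gamma(U)$ be the set of edges with exactly one end in $U$. The linear relaxation of the minimum-degree problem in [20] is
$$
\begin{array}{rll}
\text{Min } d \quad\text{subject to}& x(\Gamma(U))\ge f(U) & \forall\,U\subseteq V\\
& x(\Gamma(\{v\}))\le d & \forall\,v\in V\\
& x\ge0.
\end{array}\qquad\text{(LP)}
$$
Adding the constraints $x_e\le1$ does not change its value, which we call $d^*$. Each active component of $G-X$ sends $x$-weight at least 1 to $X$, so $w\le d^*$.

We represent dual solutions geometrically.

**Definition 3.5** *A* layout *consists of a tree $R$ with positive edge lengths, a placement $\pi$ of the vertices of $G$ at nodes of $R$, and radii $y_v\ge0$, such that:*

1. *for each edge of $R$, the vertices placed on either side form an active set;*
2. *$\mathrm{dist}(\pi(u),\pi(v))\le y_u+y_v$ for each edge $uv$ of $G$.*

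*We write $L$ for the total length of $R$ and $Y$ for $\sum_v y_v$.*

Regard the edges of $R$ as line segments, and let $B_v$ be the closed ball of radius $y_v$ about $\pi(v)$. Condition 2 implies that, for each edge $uv$, the path from $\pi(u)$ to $\pi(v)$ lies in $B_u\cup B_v$.

**Lemma 3.6** *There is a layout with $L=d^*$ and $Y=1$. For the spanning function, one can be found in polynomial time.*

**Proof:** The dual of (LP) has variables $y_v\ge0$ with $\sum_v y_v=1$, and $z_U\ge0$ for active $U$. It maximizes $\sum_U z_U$ subject to
$$\sum_{U:\,uv\in\Gamma(U)}z_U\le y_u+y_v\qquad\forall\,uv\in E.$$

Proper functions are uncrossable [25]: if $U,W$ are active, then either $U\cap W$ and $U\cup W$ are both active, or $U-W$ and $W-U$ are. Suppose that two sets in the support of $z$ cross. Shifting weight from them to such an active pair preserves feasibility and the objective, and strictly decreases $\sum_U z_U|U||V-U|$. So an optimal solution minimizing this sum has cross-free support.

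A cross-free family of cuts is represented by the edges of a tree. Give each tree edge the total weight of its cut as its length. The dual constraints become Condition 2.

For the spanning function, the ellipsoid method finds an optimal dual solution with polynomial support [12]. Any rationally weighted family of cuts can be made cross-free by uncrossing steps in polynomial time [16]. □

Conversely, a layout with $Y>0$ gives a dual solution of value $L/Y$.

**Theorem 3.7** *For a connected graph and a nonzero proper function, $w\le d^*\le w+1$.*

**Proof:** Take the layout of Lemma 3.6 and root $R$ at any node. The *stem* of $v$ is the path that climbs from $\pi(v)$ for distance $y_v$, stopping early if it reaches the root. The stems have total length at most $Y$.

For a point $\xi$ of $R$, let $h(\xi)$ be the length of the part of its path to the root that lies outside all stems. Put $h_v=h(\pi(v))$. A path from $\pi(v)$ to a point of $B_v$ first climbs within the stem of $v$, and then descends by at most $y_v$. Therefore
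$$h_v\le h(\xi)\le h_v+y_v\qquad\text{for all }\xi\in B_v.\tag{1}$$

Consider $t>0$ different from the values of $h$ at nodes and at ends of stems. Define
$$P_t=\{\xi:h(\xi)=t\},\qquad X_t=\{v:h_v<t\le h_v+y_v\}.$$
The points of $P_t$ are interior to edges, and none lies below another. For $\xi\in P_t$, let $U_\xi$ be the set of vertices placed below $\xi$. These sets are active and disjoint. Their vertices $u$ have $h_u>t$, and so lie outside $X_t$.

Let $uv$ be an edge with $u\in U_\xi$ and $v\notin U_\xi$. Then $\xi\in B_u\cup B_v$. By (1), $\xi\notin B_u$. Hence $\xi\in B_v$, and (1) gives $v\in X_t$.

Thus $U_\xi$ is a union of components of $G-X_t$. At least one of them is active, since $f$ is proper. It follows that $|P_t|\le w|X_t|$. (If $X_t$ is empty, so is $P_t$, because $G$ is connected.) Integrating over $t$,
$$d^*-1=L-Y\le\int|P_t|\,dt\le w\int|X_t|\,dt=w.\qquad\square$$

An example at the end of Section 6 shows that the constant 1 is sharp.

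## 4 Chvátal's Toughness

A *cutset* is a set $X$ with $c(G-X)\ge2$. The toughness $\tau(G)$ is the minimum of $|X|/c(G-X)$ over cutsets, and is infinite for complete graphs. A single vertex need not be a cutset, so the factor 2 in Theorem 3.4 does not carry over. We obtain it by rounding a layout in a different way.

A *fractional Hamiltonian cycle* assigns weights in $[0,1]$ to the edges, with total weight 2 at each vertex and at least 2 across each cut.

**Theorem 4.1** *There is a polynomial-time algorithm that, given a connected graph on at least three vertices, returns either a fractional Hamiltonian cycle or a cutset $X$ with*
$$\frac{|X|}{c(G-X)}<2\min\{1,\tau(G)\}.$$
*If $\tau(G)<1$, it returns the cutset.*

A 2-tough graph has no such cutset. This gives the statement conjectured in [23].

**Corollary 4.2** *Every graph on at least three vertices with toughness at least 2 has a fractional Hamiltonian cycle.*

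### 4.1 Preliminaries

Let $f$ be the spanning function. The singleton cuts give $d^*\ge1$, and we also have $d^*\ge w\ge1/\tau(G)$.

If $d^*=1$ and $x$ is optimal, then $2x$ is a fractional Hamiltonian cycle. The bound $2x_{uv}\le1$ follows from the cut constraint for $\{u,v\}$. We may therefore assume $d^*>1$, which always holds when $\tau(G)<1$.

**Lemma 4.3** *If $d^*>1$, one can find in polynomial time a layout with $L>0$ and $L\ge d^*Y$ in which every leaf carries a vertex of radius zero.*

**Proof:** Start with the layout of Lemma 3.6. For the spanning function, Condition 1 says that every leaf carries a vertex.

Suppose that all vertices at some leaf have positive radius. Let $\delta$ be the minimum of these radii and the length of the leaf's edge. Shorten the edge by $\delta$, and subtract $\delta$ from each of these radii. Contract the edge if its length becomes zero.

Condition 2 is preserved, because the distance from this leaf to every other node falls by $\delta$. Every leaf still carries a vertex. The step lowers $L$ by $\delta$ and $Y$ by at least $\delta$, so neither $L-d^*Y$ nor $L-Y$ decreases. In particular, $L\ge d^*-1>0$ throughout.

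Each step makes a radius zero or removes an edge, so the number of steps is polynomial. □

### 4.2 The algorithm and its time-complexity

Compute the layout of Lemma 4.3 and root $R$ at a leaf. The *depth* of a point is its distance from the root. Let $t_{\max}$ be the largest depth. For $t\in(0,t_{\max})$ that is not the depth of a node, put
$$X_t=\{v:|\mathrm{depth}(\pi(v))-t|\le y_v\}.$$
Each vertex belongs to $X_t$ for an interval of values of $t$, so there are $O(n)$ different sets. The algorithm returns the one minimizing $|X_t|/c(G-X_t)$.

### 4.3 Performance guarantee

Let $P_t$ now denote the set of points of depth $t$.

**Claim 4.4** *$c(G-X_t)\ge|P_t|+1\ge2$.*

**Proof:** Deleting $P_t$ divides $R$ into $|P_t|+1$ pieces. Each piece contains a leaf, and hence a vertex of radius zero. That vertex is outside $X_t$, because $t$ is not the depth of a node.

Suppose adjacent vertices $u,v$ are placed in different pieces. Then some point of $P_t$ lies in $B_u\cup B_v$, so $u$ or $v$ belongs to $X_t$. Thus no component of $G-X_t$ has vertices in two pieces. □

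Since $G$ is connected, each $X_t$ is nonempty. Moreover,
$$\int_0^{t_{\max}}|P_t|\,dt=L\ge d^*Y\ge\frac{d^*}{2}\int_0^{t_{\max}}|X_t|\,dt.$$
So some $t$ has $|P_t|\ge d^*|X_t|/2$. By Claim 4.4, this $X_t$ is a cutset with
$$\frac{|X_t|}{c(G-X_t)}<\frac{2}{d^*}\le2\min\{1,\tau(G)\}.$$
This completes the proof of Theorem 4.1.

## 5 Deficiency and Directed Witness Sets

### 5.1 Definitions and Notation

The *2-components* of an undirected graph are the components that remain after its bridges are deleted. A 2-component is *isolated* if it meets no bridge, and is a *leaf* if it meets exactly one. The deficiency $\mathrm{def}$ of a graph is the number of leaves plus twice the number of isolated 2-components. The *deficiency ratio* of a two-edge-connected graph $G$ is $\max_X\mathrm{def}(G-X)/|X|$. This is the bound of [20, Corollary 4.6].

Let $D$ be a digraph in which every vertex can reach a root $r$. We take the condition of [20, Lemma 5.1] in the following form. A set $W\subseteq V-X$ is a *witness set* for $X$ if the sets reachable in $D-X$ from its members are pairwise disjoint and avoid $r$. The *witness ratio* is the maximum of $|W|/|X|$.

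We treat both ratios at once. Let $D=(V,E)$ be a digraph with root $r$, and let $k\ge1$ be an integer. An arc set is *feasible* if at least $k$ of its arcs leave every nonempty $U\subseteq V-r$. Let $\mathrm{out}_X(U)$ count the arcs of $D$ from $U$ to $V-X-U$. Define
$$\mathrm{def}_k(X)=\max_{\mathcal P}\sum_{U\in\mathcal P}\bigl(k-\mathrm{out}_X(U)\bigr),$$
where $\mathcal P$ ranges over possibly empty families of disjoint nonempty subsets of $V-X-r$.

**Theorem 5.1** *If $E$ is feasible, one can find in polynomial time a nonempty set $X$ for which $\mathrm{def}_k(X)/|X|$ is within an additive $k$ of its maximum.*

### 5.2 The algorithm

Let $Q$ be the set of vectors $x\in[0,1]^E$ that give weight at least $k$ to the arcs leaving each nonempty $U\subseteq V-r$. Let $\lambda^*$ be the minimum, over $x\in Q$, of the largest weighted indegree.

Expressing the cut constraints by flows gives a linear program of polynomial size for $\lambda^*$. The optimal multipliers of its indegree constraints form a vector $y\ge0$ with $\sum_v y_v=1$ and
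$$\sum_{(u,v)\in E}y_v\,x_{uv}\ge\lambda^*\qquad\text{for all }x\in Q.\tag{2}$$

The algorithm is as follows.

1. Compute $y$ and set $F:=E$.
2. Scan the arcs in nonincreasing order of the $y$-value of their heads. Delete an arc from $F$ whenever the result is feasible.
3. For $0\le t<\max_v y_v$, let $X_t=\{v:y_v>t\}$. Let $M_t$ be the set of arcs of $F$ with heads in $X_t$.
4. Return the set $X_t$ maximizing $|M_t|/|X_t|$.

### 5.3 Analysis of the algorithm

**Lemma 5.2** *Let $X$ be nonempty, and let $E_0$ consist of all arcs with heads outside $X$. Let $M$ be an inclusion-minimal set of arcs with heads in $X$ such that $E_0\cup M$ is feasible. Then $|M|\le\mathrm{def}_k(X)+k|X|$.*

**Proof:** By Edmonds' theorem [9], every feasible set contains $k$ arc-disjoint spanning in-branchings rooted at $r$. Fix such branchings in $E_0\cup M$. For each branching and each $v\in X-r$, follow the path from $v$ to $r$ and *reserve* its first arc with head in $X$, if there is one. At most $k|X|$ arcs are reserved.

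Every arc of $M$ on these paths is reserved, since it is the first such arc after the preceding vertex of $X$. So every $v\in X-r$ has $k$ arc-disjoint paths to $r$ that use only $E_0$ and reserved arcs.

Call a nonempty set $U\subseteq V-r$ *tight* if exactly $k$ arcs of $E_0\cup M$ leave it. By minimality, each unreserved arc $e\in M$ leaves a tight set. That set avoids $X$, since otherwise the paths above would give $k$ leaving arcs besides $e$.

The union of two intersecting tight sets is tight, by submodularity of the outdegree and feasibility. Hence the maximal tight subsets of $V-X-r$ are disjoint. Every unreserved arc of $M$ leaves one of them, and each such set $U$ is left by exactly $k-\mathrm{out}_X(U)$ arcs of $M$. So at most $\mathrm{def}_k(X)$ arcs of $M$ are unreserved. □

**Proof of Theorem 5.1:** For $x\in Q$, each nonempty $U\subseteq V-X-r$ sends weight at least $k-\mathrm{out}_X(U)$ into $X$. Hence $\mathrm{def}_k(X)\le\lambda^*|X|$ for every $X$.

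Applying (2) to the incidence vector of $F$ gives $\int|M_t|\,dt\ge\lambda^*$. Since $\int|X_t|\,dt=1$, the returned set satisfies $|M_t|\ge\lambda^*|X_t|$.

When an arc of $M_t$ was scanned and kept, all of $M_t$ and all arcs with heads outside $X_t$ were still present. Thus $M_t$ is minimal in the sense of Lemma 5.2. It follows that $\mathrm{def}_k(X_t)\ge(\lambda^*-k)|X_t|$. □

**Corollary 5.3** *In polynomial time, the witness ratio of a digraph whose root is reachable from every vertex can be attained to within an additive 1. The deficiency ratio of a two-edge-connected graph can be attained to within an additive 2.*

**Proof:** For $k=1$, $\mathrm{def}_1(X)$ is the largest number of disjoint nonempty subsets $U$ of $V-X-r$ with $\mathrm{out}_X(U)=0$. One vertex from each such set gives a witness set. Conversely, the sets reachable from the members of a witness set form such a family.

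For the deficiency, take $k=2$ and replace each edge by two opposite arcs. A set with one leaving edge in $G-X$ contains a leaf 2-component. A nonempty set with no leaving edge contains two leaves or an isolated 2-component. Thus $\mathrm{def}_2(X)\le\mathrm{def}(G-X)$.

If $r\in X$, the leaves and isolated 2-components form an admissible family, so equality holds. It therefore suffices to run the algorithm with every root and keep the best set. □

## 6 Hardness of Approximation

**Theorem 6.1** *Assume the Unique Games Conjecture. For every sufficiently small fixed $\epsilon>0$, the following problems are NP-hard on simple two-edge-connected graphs.*

*(a) For any fixed integer $q\ge1$, distinguish weakness at least $q+1-\epsilon$ from weakness at most $q+\epsilon$, for the spanning function. The same holds for half the deficiency ratio, and for the witness ratio of the bidirected graph with a given root.*

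*(b) Distinguish $\tau\le1+\epsilon$ from $\tau\ge1/\epsilon$.*

*(c) Distinguish $\tau<1$ from $\tau\ge3/2-\epsilon$.*

Part (a) matches the three additive errors. With $q=1$, it also matches the factor 2 in Theorems 3.4 and 4.1.

### 6.1 The construction

Let $H$ be a graph with $n$ vertices and independence number $\alpha$. Let $q\ge0$ and $p\ge2$ be integers. We form $G$ in two steps.

1. For each vertex $v$ of $H$, add $q$ disjoint edges on new vertices, called *flaps*. Join both ends of each flap to $v$, making a triangle.
2. Add a clique $K$ on $p$ new vertices, and join it to all other vertices.

The graph $G$ is simple and two-edge-connected. For the witness ratio, we choose the root in $K$.

Let $\mu(X)$ be the largest number of pairwise nonadjacent 2-components of $G-X$. Then $c(G-X)\le\mu(X)$, and a witness set for $X$ has at most $c(G-X)$ members.

We also have $\mathrm{def}(G-X)\le2\mu(X)$. To see this, take all isolated and leaf 2-components, and drop one leaf from each component that consists of just two leaves. Those that remain are pairwise nonadjacent, and each accounts for at most 2 in the deficiency.

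**Lemma 6.2** *For every $X$, $\mu(X)\le q\min\{n,|X-K|\}+\alpha$. If $|K-X|\ge2$, then $\mu(X)=1$.*

**Proof:** Consider a family of pairwise nonadjacent 2-components. If one meets $K$, it is the only member, and the bound holds.

Otherwise, at most $\alpha$ members meet $H$. Every other member contains an end of a flap whose triangle meets $X$, because an intact triangle lies within one 2-component. Each flap meets at most one member, and at most $q\min\{n,|X-K|\}$ of the triangles meet $X$. This proves the first statement.

If two vertices of $K$ survive, then $G-X$ is two-edge-connected or is a single edge. □

### 6.2 Analysis of the reduction

Khot and Regev [18] proved that, under UGC, the following problem is NP-hard for every $\eta>0$: distinguish graphs with $\alpha\ge(1/2-\eta)n$ from graphs with $\alpha\le\eta n$. Their vertex weights are removed by duplicating vertices, as in [8]. We take $\eta$ small in terms of $q$ and $\epsilon$, and we may assume that $n$ is large.

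**Proof of Theorem 6.1:** In the first case, choose an independent set $I$ of size $\lceil(1/2-\eta)n\rceil$, and let $X=K\cup(V(H)-I)$. Then
$$c(G-X)=q(n-|I|)+|I|,\qquad |X|=n-|I|+p.\tag{3}$$
Each component is a flap or a vertex of $I$ with its triangles. So each contributes 2 to the deficiency and supplies one witness.

For (a) and (b), put $p=\lceil\sqrt\eta\,n\rceil+1$. The ratio given by (3) tends to $q+1$ as $n\to\infty$ and $\eta\to0$.

In the second case, Lemma 6.2 shows that every $X$ with $|K-X|\le1$ satisfies
$$\frac{\mu(X)}{|X|}\le q+\frac{\alpha}{p-1}\le q+\sqrt\eta.$$
Every other nonempty $X$ has $\mu(X)/|X|\le1$ and is not a cutset. Taking $q\ge1$ proves (a), and taking $q=0$ proves (b).

For (c), put $q=1$ and $p=\lfloor(1/2-2\eta)n\rfloor$. In the first case, (3) gives $c(G-X)=n>|X|$. In the second case, let $X$ be a cutset, so that $K\subseteq X$. With $s=\min\{n,|X-K|\}$, Lemma 6.2 and $p>\alpha$ give
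$$\frac{|X|}{c(G-X)}\ge\frac{p+s}{\alpha+s}\ge\frac{p+n}{(1+\eta)n}\ge\frac32-\epsilon.\qquad\square$$

The same construction shows that Theorem 3.7 is sharp. Let $H$ be complete, let $q\ge1$, and put $p=\lceil\sqrt n\rceil$. Lemma 6.2 gives $w\le q+1/(p-1)$.

For the layout, take a rooted tree with unit lengths whose root has $n$ children, each with $q$ children of its own. Place $K$ at the root with radius 2, the vertices of $H$ at the children with radius 1, and their flaps at the grandchildren with radius 0. Then
$$d^*\ge \frac LY=\frac{(q+1)n}{n+2p},$$
so $d^*-w$ tends to 1 as $n\to\infty$.

## 7 Conclusions

Assuming UGC and P ≠ NP, we have determined the best additive error for each of the three lower bounds of [20], and the best approximation factor for toughness below 1.

Several finer questions remain open. The gaps in Theorem 6.1(a) lie between consecutive integers, and we have not determined the best guarantee for each individual value of the weakness. In particular, graphs with $\tau<1$ can be distinguished from 2-tough graphs in polynomial time, while under the same assumptions they cannot be distinguished from $(3/2-\epsilon)$-tough graphs. We do not know the exact threshold. We also do not know whether a constant factor is achievable when the toughness is exactly 1.
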